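\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath,times}
\usepackage{hyperref}

\newcommand{\rb}{\mathbb{R}}
\newcommand{\psd}{\mathcal{S}_+}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Diag}{Diag}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}{\par\noindent{\bf Proof\ }}%
{\hfill\rule{1.5ex}{1.5ex}\par\medskip}

\title{A Short Proof that Rank-Deficient Local Minima are Global}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a four-sentence proof of a theorem of Bach, Mairal and Ponce: if $G$ is
a smooth convex function of a positive semidefinite matrix, then any
rank-deficient local minimum of $U\mapsto G(UU^\top)$ yields a global minimum
of $G$. The usual proofs verify two optimality conditions by two separate
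arguments. Ours verifies neither, and takes a single one-sided derivative along
a Frank--Wolfe step. The same argument handles a linear constraint without
multipliers, and nonsmooth penalties on the factors without subgradients.
\end{abstract}

\section{Introduction}

Replacing a positive semidefinite matrix by a product $UU^\top$ is a standard
way to solve large convex problems with low-rank solutions~\cite{bm03,bm05}.
Convexity is lost in the process, so one needs a test for the global optimality
of a local minimum. Rank deficiency of $U$ is such a test. It is used in
dictionary learning~\cite{bmp}, semidefinite
programming~\cite{bm03,journee,bvb} and matrix sensing~\cite{shima}.

This note concerns the form given by Bach, Mairal and
Ponce~\cite[Proposition~4]{bmp}. Let $G$ be convex and twice differentiable on
the positive semidefinite matrices, with compact level sets, and let
$H(U)=G(UU^\top)$. Their theorem states that $UU^\top$ minimizes $G$ whenever
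$U$ is a rank-deficient local minimum of $H$. We regard it as the main theorem
of~\cite{bmp}, since it justifies the algorithm proposed there.

Two kinds of direct proof are available. The first computes the gradient and
the Hessian of $H$~\cite{bmp,journee}. The second, due to Haeffele and
Vidal~\cite{hv15,hv17}, uses only first derivatives of $G$, and is the simplest
that we know. Both establish, one after the other, the two conditions
\begin{equation}
\label{eq:kkt}
\tr\big(\nabla G(A)A\big)=0
\qquad\mbox{and}\qquad
\nabla G(A)\succcurlyeq 0
\end{equation}
at $A=UU^\top$, and then use the fact that these conditions imply optimality.

We show that this intermediate stage can be removed. When $U$ is
rank-deficient, the segment from $A$ to \emph{any} matrix $vv^\top$ is the image
of a curve starting at $U$, and every positive semidefinite matrix is an average
of such endpoints. Nothing else about matrices is needed. The curve itself is
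not new: it is the Frank--Wolfe step~\cite{fw,hazan} in factored form, as used
in Laue's algorithm~\cite{laue}. Our contribution is to observe that it proves
the whole theorem.

Section~\ref{sec:main} contains the proof and compares it with earlier ones.
The remaining sections are not needed for it: Section~\ref{sec:ext} applies the
argument to constrained and penalized problems, and Section~\ref{sec:norms}
accounts for the other three propositions of~\cite{bmp}.

\medskip
\noindent\textbf{Notations}\hspace*{.2cm}
We write $\psd$ for the set of symmetric positive semidefinite $N\times N$
matrices, and $\ip{A}{B}=\tr A^\top B$. A matrix $U\in\rb^{N\times M}$ is
\emph{rank-deficient} if $\rank U<M$, which includes the case
$\rank U<\min\{N,M\}$. A real function $G$ on a convex subset $K$ of a Euclidean
space is \emph{differentiable at} $A\in K$ if, for some element $\nabla G(A)$ of
that space,
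\begin{equation}
\label{eq:diff}
\lim_{t\downarrow 0}\frac{G(A+t(B-A))-G(A)}{t}=\ip{\nabla G(A)}{B-A}
\qquad\mbox{for all } B\in K.
\end{equation}
The usual notions of differentiability imply this one, including on the
boundary of $K$. If $G$ is convex, the quotient is at most $G(B)-G(A)$ for
$t\in(0,1]$, and so is its limit.

\section{Rank-deficient local minima}
\label{sec:main}

\subsection{Global optimality}

The following statement contains~\cite[Proposition~4]{bmp}. It assumes neither
second derivatives nor compact level sets.

\begin{proposition}
\label{prop:main}
Let $G:\psd\to\rb$ be convex, and let $U\in\rb^{N\times M}$ be a rank-deficient
local minimum of $H:U\mapsto G(UU^\top)$. If $G$ is differentiable at
$A=UU^\top$, then $A$ is a global minimum of $G$.
\end{proposition}

\begin{proof}
Choose a unit vector $z$ with $Uz=0$. For any $v\in\rb^N$ and $t\in[0,1]$,
\begin{equation}
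\label{eq:curve}
U_t=\sqrt{1-t}\;U+\sqrt{t}\;vz^\top
\qquad\mbox{satisfies}\qquad
U_tU_t^\top=A+t(vv^\top-A).
\end{equation}
Since $U_t\to U$ as $t\downarrow0$, local minimality and Eq.~(\ref{eq:diff})
give $\ip{\nabla G(A)}{vv^\top-A}\geqslant0$. Every $B\in\psd$ is an average of
matrices $vv^\top$ (let $v$ run over the $N$ columns of $(NB)^{1/2}$), so by
convexity $G(B)-G(A)\geqslant\ip{\nabla G(A)}{B-A}\geqslant0$.
\end{proof}

We add two remarks on the hypotheses.

\medskip
\noindent\textbf{Second-order critical points}\hspace*{.2cm}
Proofs based on the Hessian also apply when $H$ is twice differentiable at $U$
and we only know that $\nabla H(U)=0$ and $\nabla^2H(U)\succcurlyeq0$. So does
ours. Indeed $\|U_t-U\|_F^2=O(t)$, so Taylor's formula gives
$H(U_t)\geqslant H(U)-o(t)$, which is enough to make the limit in
Eq.~(\ref{eq:diff}) nonnegative.

\medskip
\noindent\textbf{Differentiability}\hspace*{.2cm}
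This assumption cannot be dropped. Take $N=2$, $M=1$ and
\[
G(A)=(\tr A)^2-\tr A+2\big[(A_{11}-A_{22})^2+4A_{12}^2\big]^{1/2},
\]
which is convex with compact level sets. Then $H(u)=\|u\|_2^4+\|u\|_2^2$ is
minimal at the rank-deficient point $u=0$, but $G(I/4)=-1/4<G(0)$. In
particular, the extension to the sum of a smooth and an arbitrary convex
function, as stated in the arXiv version of~\cite[Proposition~1]{hv17}, needs a
further hypothesis.

\subsection{Links with earlier proofs}

\noindent\textbf{Second-order proofs}\hspace*{.2cm}
In~\cite{bmp} and~\cite[Theorem~6]{journee}, the first condition in
Eq.~(\ref{eq:kkt}) comes from the gradient of $H$. The second comes from its
Hessian, in directions chosen to cancel the term containing $\nabla^2G$. We
have borrowed the direction $vz^\top$ from these proofs, but we compute no
derivative of $H$. The general theory of~\cite{lkb} also yields the theorem for
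smooth $G$, through a study of parametrizations and tangent cones.

\medskip
\noindent\textbf{First-order proofs}\hspace*{.2cm}
The credit for removing second derivatives belongs to Haeffele and
Vidal~\cite{hv15,hv17}. When their argument is reduced to the present setting,
and everything about regularizers is discarded, it has three stages:
\begin{itemize}
\item[(a)] the rescalings $(1+t)U$ and $(1-t)U$ give two opposite inequalities,
hence the first condition in Eq.~(\ref{eq:kkt});
\item[(b)] the perturbation $U+\sqrt t\,vz^\top$ gives the second condition;
\item[(c)] the two conditions give $\ip{\nabla G(A)}{B-A}\geqslant0$, because
positive semidefinite matrices have nonnegative inner products, and convexity
concludes.
\end{itemize}
Our curve costs the same as (b), and our averaging step is the usual proof of
the fact quoted in (c). Stage (a) is no longer a separate argument, and
Eq.~(\ref{eq:kkt}) is never stated. The saving is thus one stage out of three
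in a proof that was already short. It is larger in Section~\ref{sec:ext}, where
the analogues of Eq.~(\ref{eq:kkt}) involve a multiplier or a subdifferential.

\medskip
\noindent\textbf{Frank--Wolfe methods}\hspace*{.2cm}
Moving towards a rank-one matrix is the basic step of Hazan's
method~\cite{hazan}, and Laue~\cite{laue} implements it as
$[\sqrt{\alpha}\,U,\sqrt{\beta}\,v]$. The underlying concatenation identity also
appears in~\cite[Proposition~10]{hv15}. The last sentence of our proof is the
standard bound by the Frank--Wolfe gap~\cite{hazan,laue,jaggi}, which these works
use to obtain convergence rates.

\section{Constraints and penalties}
\label{sec:ext}

\subsection{Constraints on the product}

Neither of the perturbations in (a) and (b) preserves the constraint $\tr A=1$.
The segment in Eq.~(\ref{eq:curve}), by contrast, stays in any convex set that
contains its endpoints.

\begin{proposition}
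\label{prop:cons}
Let $K\subset\psd$ be the convex hull of its elements of rank at most one, and
let $G:K\to\rb$ be convex. Let $U$ be a rank-deficient local minimum of
$G(UU^\top)$ subject to $UU^\top\in K$. If $G$ is differentiable at
$A=UU^\top$, then $A$ minimizes $G$ over $K$.
\end{proposition}

\begin{proof}
If $vv^\top\in K$, the curve in Eq.~(\ref{eq:curve}) is feasible, so that
$\ip{\nabla G(A)}{vv^\top-A}\geqslant0$. Taking convex combinations gives
$G(B)-G(A)\geqslant\ip{\nabla G(A)}{B-A}\geqslant0$ for all $B\in K$.
\end{proof}

This applies to $K=\{B\in\psd:\ip{C}{B}\in J\}$ for any symmetric matrix $C$ and
any interval $J$, by a known decomposition (see~\cite{btn,sz}). Given $B\in K$,
write $B=WW^\top$ with $W$ square, and multiply $W$ on the right by an
orthogonal matrix to make $W^\top CW$ diagonal. The vectors $v=W\varepsilon$,
$\varepsilon\in\{-1,1\}^N$, then all satisfy $v^\top Cv=\ip{C}{B}$, and the
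matrices $vv^\top$ average to $B$. We recover the case of a single constraint
in~\cite[Theorem~6]{journee}, with no multiplier and no constraint
qualification.

\subsection{Penalties on the factors}

Let $L:\rb^{N\times P}\to\rb$ be convex and differentiable. Let
$\theta:\rb^N\times\rb^P\to\rb$ satisfy $\theta(su,sv)=s^2\theta(u,v)$ for all
$s\geqslant0$; it need not be convex or smooth. For matrices
$U=[u_1,\dots,u_M]$ and $V=[v_1,\dots,v_M]$, set
\[
\Phi(U,V)=L(UV^\top)+\sum_{m=1}^M\theta(u_m,v_m).
\]
The next result is essentially~\cite[Theorem~1]{hv17}, without its auxiliary
variable. It is proved there by constructing a convex regularizer from $\theta$
and characterizing its subdifferential. Neither step is needed here.

\begin{proposition}
\label{prop:pen}
If $(U,V)$ is a local minimum of $\Phi$ with $u_M=0$ and $v_M=0$, then
$\Phi(U,V)\leqslant\Phi(U',V')$ for all $(U',V')$, with any number
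$M'\geqslant1$ of columns.
\end{proposition}

\begin{proof}
Let $\varphi(u,v)=(uv^\top,\theta(u,v))$ and $G(X,r)=L(X)+r$, so that
$\Phi(U,V)=G(a)$ with $a=\sum_m\varphi(u_m,v_m)$. Multiplying $(U,V)$ by
$\sqrt{1-t}$ and placing $\sqrt t\,(u,v)$ in the last columns turns $a$ into
$a+t(\varphi(u,v)-a)$. Hence $\ip{\nabla G(a)}{\varphi(u,v)-a}\geqslant0$ for all
$(u,v)$. The point $b=\sum_m\varphi(u'_m,v'_m)$ is the average of the points
$\varphi(\sqrt{M'}\,u'_m,\sqrt{M'}\,v'_m)$, so
$G(b)-G(a)\geqslant\ip{\nabla G(a)}{b-a}\geqslant0$.
\end{proof}

\section{Links with decomposition norms}
\label{sec:norms}

Given norms $\|\cdot\|_C$ on $\rb^N$ and $\|\cdot\|_R$ on $\rb^P$, the convex
problem studied in~\cite{bmp} is
\begin{equation}
\label{eq:convex}
\min_X\ L(X)+\lambda\|X\|_D,
\qquad
\|X\|_D=\inf_{X=\sum_m u_mv_m^\top}\ \sum_m\|u_m\|_C\|v_m\|_R,
\end{equation}
where the sums are finite, of any length. Taking
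$\theta(u,v)=\lambda\|u\|_C\|v\|_R$ in Proposition~\ref{prop:pen} shows that a
local minimum with a zero pair of columns solves this problem, without any
smoothing.

\subsection{Norm and dual norm}

Propositions~1 and~2 of~\cite{bmp} state that $\|\cdot\|_D$ is a norm and
identify its dual. Both have a known short proof (see, e.g.,~\cite{bach13}),
which we recall and do not claim to improve. Normalizing the factors shows that
$\|\cdot\|_D$ is the gauge of the convex hull of
$\{uv^\top:\|u\|_C\leqslant1,\ \|v\|_R\leqslant1\}$. This hull is compact and
symmetric and spans $\rb^{N\times P}$, so it is the unit ball of a norm. A linear
function has the same maximum on a set and on its convex hull, so
$\|Z\|_D^\ast=\max\{u^\top Zv:\|u\|_C\leqslant1,\ \|v\|_R\leqslant1\}$.

\subsection{Mixed norms}

Let $\|\cdot\|_R=\|\cdot\|_2$. Proposition~3 of~\cite{bmp} asserts that if
$\|\cdot\|_C$ is an increasing function of the $\ell^1$- and $\ell^2$-norms, then
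the solution of Eq.~(\ref{eq:convex}) is also the solution for
\begin{equation}
\label{eq:nu}
\|u\|_C^2=(1-\nu)\|u\|_1^2+\nu\|u\|_2^2,
\end{equation}
with a suitable weight $\nu$ and a possibly different $\lambda$. This does not
hold as stated.

\begin{proposition}
For $N=14$ and $P=3$, there is a square loss $L$ such that the solution of
Eq.~(\ref{eq:convex}) with $\|\cdot\|_C=\|\cdot\|_1+\|\cdot\|_2$ and $\lambda=1$
is not a solution for the norm in Eq.~(\ref{eq:nu}), for any $\nu\in[0,1]$ and
$\lambda\geqslant0$.
\end{proposition}

\begin{proof}
Let the columns of $Q=[q_1,q_2,q_3]$ have disjoint supports, where $q_j$ has
$j^2$ nonzero entries, all equal to $1/j$. They are orthonormal, and
$\|q_j\|_1=j$. Let $L(X)=\frac12\|5Q-X\|_F^2$.

For either kind of norm $\|\cdot\|_C$, put $c_j=\|q_j\|_C$ and $Z=Q\Diag(c)$.
For any $u$, the numbers $x_j=q_j^\top u$ satisfy
$\sum_jx_j^2\leqslant\|u\|_2^2$ and $\sum_jj^2x_j^2\leqslant\|u\|_1^2$. It
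follows that $\|Z^\top u\|_2\leqslant\|u\|_C$: use the triangle inequality when
$c_j=j+1$, and a weighted sum when $c_j^2=(1-\nu)j^2+\nu$. Hence
$\|X\|_D\geqslant\ip{Z}{X}$ for all $X$. If $X=Q\Diag(d)$ with $d\geqslant0$,
splitting $X$ into its columns shows that both sides equal $\sum_jc_jd_j$.

For the first norm, the lower bound $L(X)+\ip{Z}{X}$ on the objective has the
unique minimizer $X^\ast=5Q-Z=Q\Diag(3,2,1)$, where it is tight. So $X^\ast$ is
the unique solution. If $X^\ast$ were also a solution for
Eq.~(\ref{eq:nu}), then $d=(3,2,1)$ would minimize
$\sum_j[\frac12(5-d_j)^2+\lambda c_jd_j]$ over $d\geqslant0$. This forces
$\lambda c_j=j+1$, that is,
\[
\lambda^2\big[(1-\nu)j^2+\nu\big]=(j+1)^2\qquad\mbox{for } j=1,2,3.
\]
Polynomials of degree at most two that agree at three points are equal, but
only the right-hand side has a linear term.
\end{proof}

\section{Conclusion}

At a rank-deficient factor, every Frank--Wolfe step towards a rank-one matrix
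can be carried out by a continuous change of the factor. No such step can then
be a descent step at a local minimum, and this gives the global optimality
theorem of~\cite{bmp} directly. The argument requires differentiability at one
point and a feasible set generated by matrices of rank at most one. For sets
defined by several linear constraints, such as the correlation matrices, the
second requirement generally fails, and we do not simplify the multiplier
arguments of~\cite{journee,bvb} in that case.

\end{document}
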